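\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mreg}{\mathcal{M}_{\mathrm{reg}}}
\newcommand{\Mrep}{\mathcal{M}_{\mathrm{rep}}}
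\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{\bf Rate from repeated readings: a sharp identifiability\\
threshold for unknown kernels with a moving edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A latent severity is read by $n$ conditionally independent sensors. Their kernels are unknown and need not be additive. The $i$th kernel has a moving power-law lower edge whose profile is H\"older of order $\gamma_i\in(0,1]$, and away from that edge it is arbitrary. We prove that the joint law of the readings determines the latent law and all the kernels, up to an increasing relabelling of severity, if and only if
\[
\gamma_1+\dots+\gamma_n-\max_i\gamma_i\ \ge\ 1 .
\]
No injectivity is assumed. For replicates of one sensor, the exact number of readings needed is $1+\lceil1/\gamma\rceil$. Below the threshold the exceedance $p_\tau$ is not identified even when the edge maps are known. At or above it, a clock removes the relabelling: time-lagged readings of one uncalibrated sensor identify $p_\tau$ when $\tau$ is a lag, and under a support condition two incommensurable lags identify the whole latent law. In a constant-speed model of traffic conflicts, this gives the absolute near-crash probability without calibrating the sensor.
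\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{What another reading can buy}

Let $S\ge0$ be the margin by which a system escaped failure, such as the time-to-collision of a traffic conflict. Suppose that its density behaves like $Ls^\alpha$ near $0$. The quantity of practical interest is the probability $p_\tau=\PP(S\le\tau)$ of a dangerous event. A sensor does not report $S$. It reports a draw from a biased, signal-dependent kernel $K(\cdot\mid S)$.

\citet{Qi2026} studies kernels whose support has a lower edge $\ell(s)$ moving with $s$, with mass of order $h^{\beta+1}$ within distance $h$ of that edge. With one reading per event and $\beta$ known, the shape $\alpha$ is identified, while $L$ and $p_\tau$ are not. The remedy proposed there, Anchor~C, asks that the kernel be known and that it act injectively on latent laws.

Knowing the kernel requires ground truth on rare events. A further reading of the same event is much easier to obtain. This raises two questions. How many readings replace knowledge of the kernel? And can the severity scale be fixed without ground truth? We give an exact answer to the first, and a positive answer to the second.

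\subsection{Model and results}

We observe the law of $(Y_1,\dots,Y_n)$, where the $Y_i$ are independent given $S$ and $Y_i\sim K_i(\cdot\mid S)$. The latent law $F$, the kernels $K_i$, their edge maps $\ell_i$ and their edge indices $\beta_i$ are all unknown. In a strip above its edge, $K_i$ is described by an \emph{edge profile}, assumed H\"older of order $\gamma_i$. When $\beta_i=0$, the profile is just the conditional density. Outside the strip nothing is assumed.

An increasing change of the severity scale, absorbed into the kernels, never affects the data. The confounding pair of \citet{Qi2026} is the case $s\mapsto\kappa s$. We show that such relabellings are the only ambiguity exactly when
\begin{equation}\label{eq:star}
\sum_{i\ne j}\gamma_i\ \ge\ 1\qquad\text{for every }j\in\{1,\dots,n\}.\tag{$\star$}
\end{equation}

Under \eqref{eq:star}, equality included, the readings determine the whole model up to relabelling (Theorem~\ref{thm:pos}). In particular, two sensors with Lipschitz profiles suffice.

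When \eqref{eq:star} fails, there are two members with the same observed law, edge maps and indices, but different $p_\tau$ (Theorem~\ref{thm:neg}). This remains true when all readings are known to come from one sensor. Thus profiles of order $\tfrac12$ need three replicates, profiles of order $\tfrac13$ need four, and over the regularity class of \citet{Qi2026} no finite number is enough.

\subsection{Mechanism and the clock}

After fractional differentiation, each conditional law becomes a jump at its edge plus a H\"older remainder. Divide the severity axis into cells of length $h$. In all readings but the $j$th, take increments over the same cell, multiply them, and sum over the cells. The jumps contribute a term of order one, which exposes the law of the $j$th reading at the severity where they occur. The remainders contribute at most a constant times $h^{\sum_{i\ne j}\gamma_i-1}$.

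If this exponent is positive, the remainders disappear. If it is zero they survive, and we control them by a contraction argument. If it is negative, small remainders placed at low severities can imitate the jumps at higher ones. We turn that imitation into an exact equality of laws by correcting its error at lower and lower severities.

The relabelling is removed by physics. At constant closing speed, time-to-collision falls by one second per second. A relabelling compatible with two frames taken $\Delta$ apart must therefore commute with translation by $\Delta$. It fixes $0$, so it fixes $\Delta$.

\subsection{Contributions}

\begin{itemize}
\item \textbf{Identification of the latent law and of unknown kernels under \eqref{eq:star}}, with no injectivity hypothesis and with the critical case included (Theorem~\ref{thm:pos}).
\item \textbf{An exact confounding pair whenever \eqref{eq:star} fails}, for every $n$ and all indices, for distinct sensors and for replicates (Theorem~\ref{thm:neg}).
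\item \textbf{The exact number of replicates}, $1+\lceil1/\gamma\rceil$ (Corollary~\ref{cor:dich}).
\item \textbf{Absolute rates from an uncalibrated sensor}, with the frame clock as the only anchor (Theorem~\ref{thm:clock}).
\end{itemize}

\subsection{Positioning and outline}

Two readings are classically enough for additive errors \citep{Kotlarski1967}. For non-additive errors, the usual approach takes three variables and assumes injectivity \citep{HS2008}. The idea that a moving support can do the identifying work is due to \citet{DF2015}; see also \citet{HuSasaki2017}. To our knowledge, the trade-off between the number of readings and the regularity of the kernels is new, as is its sharp form \eqref{eq:star}.

Section~\ref{sec:app} describes the application, Section~\ref{sec:setup} the class, and Section~\ref{sec:results} the results. Section~\ref{sec:wit} assembles the confounding pair. Sections~\ref{sec:rel} and~\ref{sec:scope} discuss earlier work and scope. The remaining proofs are in the Supplementary Material below.

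\section{A motivating measurement problem}\label{sec:app}

\subsection{Several sensors on one encounter}

At closing speed $v_0$, an encounter with time-to-collision $s$ has gap $v_0s$. A video tracker reports
\begin{equation}\label{eq:ratio}
Y=\frac{v_0s+\delta_d+\eps_d}{v_0+\delta_v+\eps_v},
\end{equation}
where $\delta_d,\delta_v$ are offsets and $\eps_d,\eps_v$ are independent bounded errors. Both $\delta_d+\eps_d$ and the denominator are assumed bounded below by positive constants. This is the ratio witness of \citet[Section~S12]{Qi2026}. Its lower edge is affine in $s$ and its width grows with $s$.

Two trackers with independent errors give two conditionally independent readings, each with its own offsets and error laws. If each error density is a power times a smooth positive function at the relevant end of its support, both kernels have $\gamma=1$ (Proposition~\ref{prop:smooth}). Our results do not require the analyst to know that \eqref{eq:ratio} holds.

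\subsection{Several frames of one sensor}\label{ssec:frames}

Let $S$ be the time-to-collision at the last instant of a constant-speed approach. At time $\Delta$ before that instant, its value was $S+\Delta$. Suppose that the sensor has the same kernel $K$ in each frame, and that its errors in the selected frames are independent. Frames at known lags $0=\Delta_1<\dots<\Delta_n$ then have joint law
\begin{equation}\label{eq:frames}
Q=\int K(\cdot\mid s+\Delta_1)\otimes\dots\otimes K(\cdot\mid s+\Delta_n)\,F(ds).
\end{equation}

\section{Setup and the model class}\label{sec:setup}

\subsection{The observed law and the latent tail}

A \emph{member} is a tuple $(F,K_1,\dots,K_n)$, with $F$ a probability law on $[0,\infty)$ and each $K_i$ a Markov kernel from $[0,\infty)$ to $[0,\infty]$. Its observed law is
\begin{equation}\label{eq:Q}
Q=\int K_1(\cdot\mid s)\otimes\dots\otimes K_n(\cdot\mid s)\,F(ds).
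\end{equation}
We write $p_\tau=F([0,\tau])$. Primes always refer to a second member. We also put
\[
H_s(x)=\one\{x\ge s\},\qquad [v]_\gamma=\sup_{x\ne y}\frac{|v(x)-v(y)|}{|x-y|^\gamma}.
\]

\begin{assumption}[Latent tail, A1]
$F(\{0\})=0$, and near $0$ the law $F$ has a density $Ls^\alpha(1+o(1))$, with $L>0$ and $\alpha\ge0$.
\end{assumption}

\subsection{Edge axioms}

For a kernel $K$ let $\ell(s)=\inf\supp K(\cdot\mid s)$, assumed finite.

\begin{assumption}[Edge axioms]
Let $\gamma\in(0,1]$.
\begin{itemize}
\item[\textbf{E}] (\emph{moving edge}) $\ell(s)\to\infty$ as $s\to\infty$, and for each $b<\infty$ there is $M\ge1$ with
\[
M^{-1}(t-s)\le\ell(t)-\ell(s)\le M(t-s)\qquad(0\le s\le t\le b).
\]
\item[\textbf{H}$_\gamma$] (\emph{H\"older edge profile}) There is an index $\beta\ge0$ with the following property. For each $b<\infty$ there are $\eta>0$, $M\ge1$ and a Borel function $q$ on $[0,b]\times[0,\eta]$ such that
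\begin{equation}\label{eq:H}
K\bigl([\ell(s),\ell(s)+h]\mid s\bigr)=\int_0^h(h-x)^\beta q(s,x)\,dx\qquad(0\le h\le\eta),
\end{equation}
with $M^{-1}\le q(s,0)\le M$ and $[q(s,\cdot)]_\gamma\le M$, for all $s\in[0,b]$.
\end{itemize}
\end{assumption}

We call $q$ the edge profile. Up to a constant, it is the derivative of order $\beta$ of the conditional density. No continuity in $s$ is required of it. By \eqref{eq:H}, locally uniformly in $s$,
\begin{equation}\label{eq:A6}
K\bigl([\ell(s),\ell(s)+h]\mid s\bigr)=\frac{q(s,0)}{\beta+1}\,h^{\beta+1}\bigl(1+O(h^\gamma)\bigr).
\end{equation}
Thus E is axiom A5 of \citet{Qi2026} imposed on every bounded range of severities, and H$_\gamma$ strengthens axiom A6 of that paper. Here none of $\beta,\eta,M$ is known or shared between members. Beyond the strip, $K(\cdot\mid s)$ may have atoms, further singularities, or mass at $+\infty$.

\begin{proposition}[Smooth kernels]\label{prop:smooth}
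Let $K$ satisfy E and let $\beta\ge0$. Suppose that on each bounded range of $s$ there is $\eta>0$ with
\[
K\bigl([\ell(s),\ell(s)+h]\mid s\bigr)=h^{\beta+1}p(s,h)\qquad(0\le h\le\eta),
\]
where $p(s,\cdot)$ is bounded in $C^{\lfloor\beta\rfloor+3}[0,\eta]$ and $p(s,0)$ is bounded away from zero. Then H$_1$ holds. This applies to \eqref{eq:ratio} if the density of $\eps_d$ near its minimum, and that of $\eps_v$ near its maximum, are each a nonnegative power of the distance to that point times a smooth positive function.
\end{proposition}

\subsection{Model classes and identifiability}

\begin{definition}[Classes]
$\M(\gamma_1,\dots,\gamma_n)$ consists of the members for which $F$ satisfies A1 and each $K_i$ satisfies E and H$_{\gamma_i}$. The \emph{replicate class} $\Mrep(n,\gamma)$ consists of the members of $\M(\gamma,\dots,\gamma)$ with $K_1=\dots=K_n$.
\end{definition}

\begin{definition}[Relabelling]
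Two members \emph{differ by a relabelling} if there is an increasing, locally bi-Lipschitz bijection $\phi$ of $[0,\infty)$ such that
\[
F'=\phi_\#F,\qquad K_i'(\cdot\mid\phi(s))=K_i(\cdot\mid s)\quad\text{for $F$-a.e.\ $s$ and every $i$}.
\]
A class is \emph{identifiable up to relabelling} if any two of its members with $Q=Q'$ differ by a relabelling.
\end{definition}

Members that differ by a relabelling have the same observed law, so no stronger conclusion is possible without an anchor.

\section{Main results}\label{sec:results}

\begin{theorem}[Identification at and above the threshold]\label{thm:pos}
Assume \eqref{eq:star}. If two members of $\M(\gamma_1,\dots,\gamma_n)$ have the same observed law, then $\alpha=\alpha'$, $\beta_i=\beta_i'$ for all $i$, and the members differ by the relabelling $\phi=(\ell_1')^{-1}\circ\ell_1$.
\end{theorem}

The conclusion covers each conditional law in full, including the part about which nothing was assumed.

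\begin{theorem}[Non-identification below the threshold]\label{thm:neg}
Let $n\ge1$ and suppose that \eqref{eq:star} fails. For any $\alpha\ge0$, $\beta_1,\dots,\beta_n\ge0$ and $\tau>0$, there are two members of $\M(\gamma_1,\dots,\gamma_n)$ with these indices such that
\[
Q=Q',\qquad \ell_i(s)=\ell_i'(s)=s\ \text{ for all }i\text{ and }s,\qquad p_\tau\ne p_\tau'.
\]
They do not differ by a relabelling. Their profiles are jointly continuous, and are $C^\infty$ for $0<s<2\tau$. If the $\gamma_i$ are all equal and the $\beta_i$ are all equal, both members can be taken in the replicate class.
\end{theorem}

\subsection{The dichotomy}

\begin{corollary}[The exact number of readings]\label{cor:dich}
\leavevmode
\begin{enumerate}
\item $\M(\gamma_1,\dots,\gamma_n)$ is identifiable up to relabelling if and only if $\sum_i\gamma_i-\max_i\gamma_i\ge1$.
\item $\Mrep(n,\gamma)$ is identifiable up to relabelling if and only if $n\ge1+\lceil1/\gamma\rceil$.
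\item There are class constants for which, over the class $\Mreg$ of \citet{Qi2026}, no finite number of replicates identifies $p_\tau$, even when the edge map is known.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (ii) combine the two theorems. For (iii), apply Theorem~\ref{thm:neg} to $\Mrep(n,1/n)$ with $\tau=\tfrac12$. By Proposition~\ref{prop:member}, the resulting pairs lie in $\Mreg$ with constants that do not depend on $n$.
\end{proof}

Part (iii) concerns finite $n$ only. With infinitely many replicates, $\inf_iY_i=\ell(S)$ almost surely.

\subsection{Fixing the scale}

\begin{corollary}[One known feature is enough]\label{cor:anchor}
Assume \eqref{eq:star}, and let $\Lambda$ be a known functional of probability laws. Over the members of $\M(\gamma_1,\dots,\gamma_n)$ with $\Lambda(K_1(\cdot\mid s))=s$ for all $s$, the observed law determines $F$, hence $(\alpha,L,p_\tau)$. It also determines every kernel $F$-almost everywhere.
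\end{corollary}

\begin{proof}
For $F$-a.e.\ $s$, we have $\phi(s)=\Lambda(K_1'(\cdot\mid\phi(s)))=\Lambda(K_1(\cdot\mid s))=s$.
\end{proof}

This is the normalization used by \citet{HS2008}. Examples are a known edge map, or one sensor that is unbiased in mean or in median. The next result assumes no known feature of any sensor.

\begin{theorem}[The clock as anchor]\label{thm:clock}
Let $(n-1)\gamma\ge1$. Suppose that $(F,K)$ and $(F',K')$ satisfy A1, E and H$_\gamma$, and give the same law \eqref{eq:frames}. Then $\alpha=\alpha'$ and $\beta=\beta'$. Moreover:
\begin{enumerate}
\item $p_\Delta=p_\Delta'$ for every positive lag $\Delta$. More generally, $p_{k\Delta}=p_{k\Delta}'$ whenever $0,\Delta,\dots,(k-1)\Delta\in\supp F$.
\item If two positive lags have irrational ratio, and $\supp F$ is an interval containing both, then $F=F'$ and $K(\cdot\mid s)=K'(\cdot\mid s)$ for $F$-a.e.\ $s$. In particular $L=L'$.
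\end{enumerate}
\end{theorem}

\begin{proof}
The kernels $K(\cdot\mid s+\Delta_i)$ satisfy E and H$_\gamma$. Theorem~\ref{thm:pos} gives the claim on the indices, and $F'=\phi_\#F$ with $\phi=(\ell')^{-1}\circ\ell$. Comparing the edges of the $i$th kernels gives $\ell'(\phi(s)+\Delta_i)=\ell(s+\Delta_i)$ for $F$-a.e.\ $s$. By continuity, $\zeta(s)=\phi(s)-s$ therefore satisfies
\begin{equation}\label{eq:period}
\zeta(s+\Delta_i)=\zeta(s)\qquad(s\in\supp F).
\end{equation}
Also $\zeta(0)=0$, and $0\in\supp F$ by A1. In case (i), induction gives $\phi(k\Delta)=k\Delta$, and the claim follows.

For (ii), call the two lags $\Delta$ and $\tilde\Delta$. On $[0,\Delta+\tilde\Delta)$, consider the map sending $s<\tilde\Delta$ to $s+\Delta$ and $s\ge\tilde\Delta$ to $s-\tilde\Delta$. It preserves $\zeta$, by \eqref{eq:period}. It is an irrational rotation, so the orbit of $0$ is dense, and $\zeta=0$ on $[0,\Delta+\tilde\Delta]$. By \eqref{eq:period} again, $\zeta=0$ on all of $\supp F$.
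\end{proof}

\begin{remark}[Sharpness of the clock]
If all lags are integer multiples of one $\Delta$, then $\phi(s)=s+\frac{\Delta}{4\pi}\sin(2\pi s/\Delta)$ commutes with them. Relabelling by $\phi$ preserves \eqref{eq:frames} and the axioms, and multiplies $L$ by $(2/3)^{\alpha+1}$. So the irrational ratio in (ii) cannot be dropped.
\end{remark}

\section{The witness family and the confounding pair}\label{sec:wit}

A common dilation of severity and readings preserves the axioms. It therefore suffices to prove Theorem~\ref{thm:neg} for $\tau=\tfrac12$. Fix $\alpha$ and the $\beta_i$, and number the sensors so that $\gamma_n$ is largest.

\subsection{The witness family}

\begin{definition}[Perturbations and their witnesses]
A \emph{perturbation} $u=(u_1,\dots,u_n)$ consists of continuous functions $(s,x)\mapsto u_{i,s}(x)$ on $[0,1]\times[0,2]$, with $u_{i,s}=0$ on $[0,s]$ and $[u_{i,s}]_{\gamma_i}\le\tfrac14$. In particular $|u_{i,s}|\le\tfrac12$. Put
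\[
G_{i,s}(y)=\int_0^y(y-x)^{\beta_i}\bigl(H_s+u_{i,s}\bigr)(x)\,dx\quad(0\le y\le2),\qquad m_i(s)=G_{i,s}(2).
\]
The \emph{witness} of $u$ is the following member. For $s\le1$, $K_i(\cdot\mid s)$ is the law on $[0,2]$ with distribution function $G_{i,s}/m_i(s)$. For $s>1$, it is the translate of $K_i(\cdot\mid1)$ by $s-1$. The latent law is
\[
F(ds)=\mathcal Z^{-1}s^\alpha\prod_{i=1}^nm_i(s)\,ds\quad\text{on }[0,1],
\]
where $\mathcal Z$ is the normalizing constant.
\end{definition}

\begin{proposition}[Membership]\label{prop:member}
Every witness lies in $\M(\gamma_1,\dots,\gamma_n)$, with indices $\alpha,\beta_i$ and edge maps $\ell_i(s)=s$. Each pair $(F,K_i)$ lies in the class $\Mreg$ of \citet{Qi2026} with $\beta=\beta_i$, $\tau=\tfrac12$ and $c_\pm=\bar b=\bar s_0=s_R=s_A=1$.
\end{proposition}

\begin{proof}
The function $H_s+u_{i,s}$ vanishes on $[0,s)$ and lies in $[\tfrac12,\tfrac32]$ on $[s,2]$. So $G_{i,s}$ is zero on $[0,s]$ and strictly increasing on $[s,2]$, and $m_i$ is continuous and positive on $[0,1]$. This gives E and A1. Axiom H$_{\gamma_i}$ holds with $\eta=1$ and
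\[
q_i(s,x)=\frac{1+u_{i,s}(s+x)}{m_i(s)}\quad(s\le1),\qquad q_i(s,x)=q_i(1,x)\quad(s>1).
\]

For the second claim, A5 is immediate and A6 follows from \eqref{eq:A6}. The conditional support is an interval with left end $s$ and length $\max(2-s,1)$. This gives bounded support (A2), a midpoint offset in $[\tfrac12,1]$ (A3), and a diverging relative width (A4). The length is strictly decreasing on $\supp F$, which gives non-additivity (NA).
\end{proof}

\subsection{The cancelling pair}

For a perturbation $u$, define the function
\[
\Phi(u)(x)=\int_0^1s^\alpha\prod_{i=1}^n\bigl(H_s+u_{i,s}\bigr)(x_i)\,ds,\qquad x\in[0,2]^n .
\]
The following proposition is proved in Sections~\ref{s:tensor} and~\ref{s:cancel}.

\begin{proposition}[Exact cancellation]\label{prop:cancel}
Suppose that $\gamma_1+\dots+\gamma_{n-1}<1$. There are perturbations $u,u'$, smooth on $(0,1]\times[0,2]$, such that
\begin{enumerate}
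\item $\Phi(u)=\Phi(u')$;
\item on $(\tfrac12,1]\times[0,2]$, every $u_i'$ vanishes, every $u_i$ is nonnegative, and $u_n\not\equiv0$.
\end{enumerate}
If the $\gamma_i$ are all equal, one can also have $u_1=\dots=u_n$ and $u_1'=\dots=u_n'$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Take the witnesses of $u$ and $u'$. By Fubini's theorem, for $y\in[0,2]^n$,
\[
\mathcal Z\,Q\Bigl(\prod_i[0,y_i]\Bigr)=\int_{\prod_i[0,y_i]}\ \prod_i(y_i-x_i)^{\beta_i}\,\Phi(u)(x)\,dx .
\]
The right side is the same for $u'$. Taking $y=(2,\dots,2)$ gives $\mathcal Z=\mathcal Z'$, and then $Q=Q'$.

By (ii), $\prod_im_i\ge\prod_im_i'$ on $(\tfrac12,1]$, with strict inequality on an interval. Hence $F((\tfrac12,1])>F'((\tfrac12,1])$, that is, $p_{1/2}<p_{1/2}'$.

All edge maps are the identity. A relabelling between the two members would therefore be the identity $F$-almost everywhere, which would force $F=F'$. The remaining claims follow from Propositions~\ref{prop:member} and~\ref{prop:cancel} and the formula for $q_i$.
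\end{proof}

\section{Related work}\label{sec:rel}

\subsection{Repeated measurements}

The lemma of \citet{Kotlarski1967} identifies a latent variable and two additive independent errors up to location; \citet{EW2012} weaken its conditions on characteristic functions. \citet{HS2008} treat non-additive errors with three observed variables, by diagonalizing integral operators that are assumed injective. \citet{Hu2025} relaxes injectivity in multivariate models with three measurements, combining tensor uniqueness with deconvolution.

\subsection{Moving supports and triangular factorization}

\citet{DF2015} identify continuous mixtures from conditionally independent measurements whose supports move with the latent variable. Their main result uses three or more measurements. \citet{HuSasaki2017} identify a nonseparable model from two measurements under support restrictions, and apply it to a discrete latent variable. These are the closest antecedents of Theorem~\ref{thm:pos}.

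For $n=2$, that theorem is also a relative of the uniqueness of triangular factorizations of integral operators \citep{GK1970}. Its failure for rough kernels resembles the existence of non-canonical representations of Gaussian processes \citep{Hida1960}.

\subsection{Group size in finite mixtures}

For finitely many latent classes, the number of readings is governed by rank. Three suffice under linear independence, by the theorem of \citet{Kruskal1977} as applied by \citet{AMR2009}. Without it, a mixture of $m$ components needs $2m-1$ in the worst case \citep{VS2019}. The latter bound says nothing about a continuum of components.

\subsection{Relation to the present paper}

In our classes the number of components is infinite, and regularity takes the place of rank. Theorem~\ref{thm:neg} also marks a limit of the moving-support principle. With $\beta_i=0$, it shows that a moving lower edge with a continuous positive density is not sufficient by itself, however many readings are taken.

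The edge model, the extension of kernels by translation, and the exponent calculation behind Lemma~\ref{lem:indices} come from \citet{Qi2026}. Our proofs also use several classical devices: layer stripping from inverse problems, $p$-variation estimates \citep{Young1936}, Schauder expansions of H\"older functions \citep{Ciesielski1960}, and Rademacher averaging in projective tensor products \citep{Ryan2002}. The use of fast oscillations to cancel an error in stages is in the spirit of convex integration.

\section{Discussion and scope}\label{sec:scope}

\begin{remark}[Scope of the identification results]
Theorems~\ref{thm:pos} and~\ref{thm:clock} concern the population law. We give no estimator or rate. Conditional independence is essential. In the application it requires stratifying on whatever the readings share besides $S$, such as closing speed and object class, and using frames whose errors have not been coupled by smoothing. Theorem~\ref{thm:clock} also needs constant closing speed over the lags. Under these conditions, two frames $\tau$ apart from a sensor with a Lipschitz profile determine $p_\tau$.
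\end{remark}

\begin{remark}[Scope of the non-identification result]
The threshold is a property of the class. We do not claim that every member is confounded below it. In our pair the profiles are smooth at each positive severity, and the uniform H\"older bounds that \eqref{eq:star} would require fail only as $s\downarrow0$. The upper edge is constant on the latent support, so information about a moving upper edge defines a different problem. The conjecture of \citet{Qi2026}, which concerns one reading through a known kernel, is not addressed here.
\end{remark}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theHequation}{S\arabic{equation}}
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\noindent Sections~\ref{s:prelim}--\ref{s:pos} prove Proposition~\ref{prop:smooth} and Theorem~\ref{thm:pos}. Sections~\ref{s:tensor} and~\ref{s:cancel} prove Proposition~\ref{prop:cancel}.

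\section{Edge preliminaries}\label{s:prelim}

For $\sigma>0$ let $\mathcal I^\sigma g(h)=\Gamma(\sigma)^{-1}\int_0^h(h-x)^{\sigma-1}g(x)\,dx$. The Beta integral gives $\mathcal I^\sigma\mathcal I^\rho=\mathcal I^{\sigma+\rho}$. Hence $\mathcal I^\sigma$ is injective on $L^1[0,\eta]$, since a further fractional integration turns it into an ordinary repeated integral. The same argument applies to a product of such operators acting on the separate variables of a box.

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Put $N=\lfloor\beta\rfloor+2$ and $\sigma=N-\beta-1\in(0,1]$. Write $G(h)=h^{\beta+1}p(s,h)$. Then $\mathcal I^\sigma G(h)=h^N\tilde p(s,h)$, where
\[
\tilde p(s,h)=\frac1{\Gamma(\sigma)}\int_0^1(1-v)^{\sigma-1}v^{\beta+1}p(s,hv)\,dv
\]
is bounded in $C^{N+1}$ as a function of $h$. The function $q=\Gamma(\beta+1)^{-1}\partial_h^N(h^N\tilde p)$ is uniformly Lipschitz in $h$, and $q(s,0)=(\beta+1)p(s,0)$. Moreover $\Gamma(\beta+1)\mathcal I^Nq=\mathcal I^\sigma G$. Cancelling $\mathcal I^\sigma$ gives \eqref{eq:H}.

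For \eqref{eq:ratio}, let $B$ be the maximal denominator, $x$ the distance of $\eps_d$ from its minimum, and $y$ the distance of $\eps_v$ from its maximum. Then $Y\le\ell(s)+h$ if and only if $x+(\ell(s)+h)y\le Bh$. Substitute $x=Bh\xi_1$ and $y=Bh\xi_2/(\ell(s)+h)$, which maps this region onto the unit simplex. If the two densities have powers $g_1,g_2$, the probability becomes $h^{g_1+g_2+2}$ times a smooth positive function of $(\ell(s),h)$ for small $h$. Here we use $\ell(s)\ge\ell(0)>0$.
\end{proof}

\begin{lemma}[Two readings determine the indices]\label{lem:indices}
For $n\ge2$, the observed law of a member of $\M(\gamma_1,\dots,\gamma_n)$ determines $\alpha$, each $\beta_i$, and each $a_i=\ell_i(0)$.
\end{lemma}

\begin{proof}
We claim that for nonempty $A\subseteq\{1,\dots,n\}$,
\begin{equation}\label{eq:corner}
\PP(Y_i\le a_i+h\text{ for all }i\in A)\asymp h^{\alpha+1+\sum_{i\in A}(\beta_i+1)}\qquad(h\downarrow0).
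\end{equation}
By E, only severities $s\le Mh$ contribute. For these, \eqref{eq:A6} bounds the $i$th conditional probability by a constant times $h^{\beta_i+1}$. For $s\le h/(2M)$ we have $\ell_i(s)\le a_i+h/2$, and \eqref{eq:A6} gives a lower bound of the same order. Since $F([0,h])\asymp h^{\alpha+1}$, the claim follows.

As $Y_i\ge a_i$ almost surely, \eqref{eq:corner} shows that $a_i$ is the lower endpoint of the law of $Y_i$. For $j\ne i$, the exponents for $\{i,j\}$ and $\{j\}$ differ by $\beta_i+1$. The exponent for $\{i\}$ then gives $\alpha$.
\end{proof}

\section{Products of increments}\label{s:var}

Let $I$ be a left-open, right-closed interval of length $\delta\le1$. Let $\D_k$ be its partition into $2^k$ equal cells of the same type. For a cell $J=(z_1,z_2]$ write $f(J)=f(z_2)-f(z_1)$, so that $H_s(J)=\one\{s\in J\}$. For a nonempty family $f=(f_i)_{i\in A}$ of functions on $\bar I$, a cell $U\in\D_l$ and $k\ge l$, put
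\[
V_k(f;U)=\sum_{J\in\D_k,\ J\subseteq U}\ \prod_{i\in A}f_i(J).
\]
This is a finite linear combination of values of the function $\prod_if_i(z_i)$. It can therefore be applied to both sides of any pointwise identity between mixtures of such products.

\begin{lemma}[Jumps and remainders]\label{lem:var}
Let $f_i=H_{s_i}+r_i$ on $\bar I$, with $s_i\in\R$ and $[r_i]_{\gamma_i}\le C$, for $i\in A$. Then, as $k\to\infty$,
\begin{equation}\label{eq:jump}
V_k(f;U)-V_k(r;U)\ \longrightarrow\ \one\{\text{the $s_i$ all equal one point of }U\},
\end{equation}
and the left side is bounded in terms of $C$ and $|A|$ only. Moreover,
\begin{equation}\label{eq:rem}
\sum_{J\in\D_k}\prod_{i\in A}|r_i(J)|\le C^{|A|}\,\delta\,(2^{-k}\delta)^{\sum_{i\in A}\gamma_i-1}.
\end{equation}
\end{lemma}

\begin{proof}
The two sums in \eqref{eq:jump} differ only on cells containing some $s_i$. There are at most $|A|$ such cells, and all increments are bounded by $1+C$. The increments $r_i(J)$ tend to zero uniformly. So a cell containing every $s_i$ contributes $1+o(1)$, and a cell missing some $s_i$ contributes $o(1)$. Distinct points eventually lie in distinct cells, which proves \eqref{eq:jump}. The bound \eqref{eq:rem} follows from $|r_i(J)|\le C|J|^{\gamma_i}$.
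\end{proof}

For a closed interval $B$, let
\[
\|f\|_{i,B}=\sup\Bigl(\sum_\nu|f(z_\nu)-f(z_{\nu-1})|^{1/\gamma_i}\Bigr)^{\gamma_i},
\]
where the supremum is over finite increasing sequences in $B$. Write $\|f\|_i=\|f\|_{i,\bar I}$. This is a supremum of seminorms that each involve finitely many values of $f$. It is therefore lower semicontinuous under pointwise convergence, and it satisfies Minkowski's integral inequality. Directly from the definition, and by H\"older's inequality,
\begin{equation}\label{eq:holder}
\|f\|_i\le[f]_{\gamma_i}\,\delta^{\gamma_i},\qquad
\sum_{J\in\D_k}|f(J)|\,|J|^{1-\gamma_i}\le\delta^{1-\gamma_i}\|f\|_i .
\end{equation}
For continuous $f$ the supremum may be restricted to rational points, so the seminorms integrated below are measurable.

\section{Proof of Theorem~\ref{thm:pos}}\label{s:pos}

Condition \eqref{eq:star} forces $n\ge2$ and $\sum_i\gamma_i>1$. By Lemma~\ref{lem:indices}, the two members share $\alpha$, the $\beta_i$ and the $a_i$. In particular, $\phi=(\ell_1')^{-1}\circ\ell_1$ is an increasing, locally bi-Lipschitz bijection of $[0,\infty)$.

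Replace $F'$ by $(\phi^{-1})_\#F'$, and $K_i'(\cdot\mid s)$ by $K_i'(\cdot\mid\phi(s))$. This preserves $Q'$, E and H$_{\gamma_i}$, and makes $\ell_1'=\ell_1$. It remains to prove the following statement, which does not use A1.

\begin{proposition}\label{prop:unique}
Assume \eqref{eq:star}. Let $F,F'$ be any probability laws on $[0,\infty)$. Let $K_i,K_i'$ satisfy E and H$_{\gamma_i}$ with the same index $\beta_i$, and let $\ell_1=\ell_1'$. If $Q=Q'$, then $F=F'$, and $K_i(\cdot\mid s)=K_i'(\cdot\mid s)$ for $F$-a.e.\ $s$ and every $i$.
\end{proposition}

\begin{proof}
Say that the members \emph{agree} on a set if $F$ and $F'$ have the same restriction to it and the kernels coincide $F$-a.e.\ on it. Let $t$ be the supremum of the $x\ge0$ such that they agree on $[0,x)$, and suppose that $t<\infty$. Then they agree on $[0,t)$. We show that they agree on $[t,b]$ for some $b>t$, which is a contradiction.

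\medskip\noindent\emph{Step 1: removing the common part.}
Let $F_t,F_t'$ be the restrictions of $F,F'$ to $[t,\infty)$. Subtracting the contribution of $[0,t)$ shows that the mixtures \eqref{eq:Q} formed with $F_t$ and $F_t'$ are equal. So $F_t$ and $F_t'$ have the same mass, which is positive because $t<\infty$.

The $i$th marginal of the first mixture has lower endpoint $\ell_i(\min\supp F_t)$, and similarly for the second. Taking $i=1$ gives $\min\supp F_t=\min\supp F_t'$. By the maximality of $t$, this common value is $t$. Taking general $i$ now gives $\ell_i(t)=\ell_i'(t)=:x_i^0$.

Choose $M$ and $\eta$ valid on $[0,t+1]$ for all $2n$ kernels. Decrease $\eta$ so that $\ell_i(t+1)$ and $\ell_i'(t+1)$ exceed $x_i^0+\eta$. For $s\ge t$ and $x\le x_i^0+\eta$, define
\[
g_{i,s}(x)=\begin{cases}q_i(s,x-\ell_i(s)),&x\ge\ell_i(s),\\0,&x<\ell_i(s),\end{cases}
\]
and define $g_{i,s}'$ likewise. These functions are uniformly bounded and right-continuous, and they vanish when $s>t+1$. By \eqref{eq:H},
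\[
K_i([0,y]\mid s)=\int_{x_i^0}^y(y-x)^{\beta_i}g_{i,s}(x)\,dx\qquad(x_i^0\le y\le x_i^0+\eta,\ s\ge t).
\]
Fix a nonempty $A\subseteq\{1,\dots,n\}$ and Borel sets $B_j\subseteq[0,\infty]$ for $j\notin A$. By Fubini's theorem and the injectivity of fractional integration,
\begin{equation}\label{eq:master}
\int\prod_{i\in A}g_{i,s}(x_i)\prod_{j\notin A}K_j(B_j\mid s)\,F_t(ds)
=\int\prod_{i\in A}g_{i,s}'(x_i)\prod_{j\notin A}K_j'(B_j\mid s)\,F_t'(ds)
\end{equation}
for almost every $(x_i)_{i\in A}$ with $x_i<x_i^0+\eta$. Both sides are continuous under limits from above in all coordinates. Hence \eqref{eq:master} holds at every such point.

\medskip\noindent\emph{Step 2: matching the edges.}
Choose $\delta_0\le1$ so that $\ell_i(t+\delta_0)$ and $\ell_i'(t+\delta_0)$ are less than $x_i^0+\eta$ for all $i$. Let $I_0=(t-\delta_0/2,t+\delta_0/2]$. For $s\in[t,t+1]$ put
\[
c_i(s)=q_i(s,0),\quad c_i'(s)=q_i'(s,0),\quad c=\prod_ic_i,\quad c'=\prod_ic_i',\quad \psi_i(s)=\ell_i^{-1}(\ell_i'(s)).
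\]
The maps $\psi_i$ are strictly increasing, $\psi_i(t)=t$, and $\psi_1(s)=s$. For $z\in\bar I_0$ with $z\ge t$, define
\[
Z_{i,s}(z)=\frac{g_{i,s}(\ell_i(z))}{c_i(s)},\qquad Z_{i,s}'(z)=\frac{g_{i,s}'(\ell_i(z))}{c_i'(s)},
\]
and set both equal to zero for $z<t$. The same map $\ell_i$ is used in both definitions. By E and H$_{\gamma_i}$,
\[
Z_{i,s}=H_s+r_{i,s},\qquad Z_{i,s}'=H_{\psi_i(s)}+r_{i,s}',\qquad [r_{i,s}]_{\gamma_i},\ [r_{i,s}']_{\gamma_i}\le C:=M^3,
\]
where $r_{i,s}$ vanishes for $z\le s$ and $r_{i,s}'$ vanishes for $z\le\psi_i(s)$.

Take $A=\{1,\dots,n\}$ in \eqref{eq:master}. It gives
\[
\int\prod_iZ_{i,s}(z_i)\,c(s)\,F_t(ds)=\int\prod_iZ_{i,s}'(z_i)\,c'(s)\,F_t'(ds)\qquad(z\in\bar I_0^{\,n}),
\]
with integration over $[t,t+1]$. Apply $V_k(\cdot\,;U)$ for a dyadic cell $U$ of $I_0$, and let $k\to\infty$. Since $\sum_i\gamma_i>1$, the remainders vanish by \eqref{eq:rem}. By \eqref{eq:jump} and dominated convergence,
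\[
\int_Uc\,dF_t=\int_{U\cap G}c'\,dF_t',\qquad G=\{s:\ell_i(s)=\ell_i'(s)\text{ for all }i\}.
\]
Thus $cF_t=\one_Gc'F_t'$ as measures on $I_0$. Exchanging the two members gives $c'F_t'=\one_GcF_t$ on $I_0$. So $cF_t$ and $c'F_t'$ are one measure $\mu$ on $I_0$, and $\psi_i(s)=s$ for $\mu$-a.e.\ $s$ and all $i$.

Now choose $\delta\le\delta_0$, and put $b=t+\delta/2$ and $I=(b-\delta,b]$. Take $\delta$ so small that
\begin{equation}\label{eq:small}
nC^{n-1}\delta<1\qquad\text{and}\qquad\psi_i(t+\delta_0/2)>b\ \text{ for all }i.
\end{equation}
For $F_t'$-a.e.\ $s\in(b,t+1]$ we then have $\psi_i(s)>b$ for all $i$. Indeed, $\psi_i(s)=s$ if $s\in I_0$, and otherwise monotonicity applies. Hence severities above $b$ contribute nothing when the $z_i$ lie in $\bar I$. For such $z_i$, every $j$ and every Borel set $B$, identity \eqref{eq:master} yields
\begin{align}
\int_I\prod_iZ_{i,s}(z_i)\,\mu(ds)&=\int_I\prod_iZ_{i,s}'(z_i)\,\mu(ds),\label{eq:full}\\
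\int_I\prod_{i\ne j}Z_{i,s}(z_i)\,\frac{K_j(B\mid s)}{c_j(s)}\,\mu(ds)&=\int_I\prod_{i\ne j}Z_{i,s}'(z_i)\,\frac{K_j'(B\mid s)}{c_j'(s)}\,\mu(ds).\label{eq:partial}
\end{align}
From here on, dyadic cells and seminorms refer to $I$.

\medskip\noindent\emph{Step 3: the contraction.}
Put $d_{i,s}=r_{i,s}-r_{i,s}'$. For $\mu$-a.e.\ $s$, this equals $Z_{i,s}-Z_{i,s}'$ and vanishes for $z\le s$. Let
\[
D_i=\delta^{-\gamma_i}\int_I\|d_{i,s}\|_i\,\mu(ds).
\]
By \eqref{eq:holder}, $D_i\le2C\mu(I)<\infty$.

Fix $j$. For $U\in\D_l$ and $k\ge l$, write
\[
W_k(s,U)=V_k\bigl((r_{i,s})_{i\ne j};U\bigr),\qquad W_k'(s,U)=V_k\bigl((r_{i,s}')_{i\ne j};U\bigr).
\]
By \eqref{eq:rem} and \eqref{eq:star},
\begin{equation}\label{eq:W}
\sum_{U\in\D_l}|W_k'(s,U)|\le C^{n-1}\delta .
\end{equation}
To compare $W_k$ with $W_k'$, replace one factor at a time. When the $i$th factor is replaced, the product of the other $n-2$ increments over $J$ is at most $C^{n-2}|J|^{1-\gamma_i}$ in absolute value, by \eqref{eq:star} and $|J|\le1$. So \eqref{eq:holder} gives
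\begin{equation}\label{eq:WW}
\sum_{U\in\D_l}|W_k(s,U)-W_k'(s,U)|\le C^{n-2}\sum_{i\ne j}\delta^{1-\gamma_i}\|d_{i,s}\|_i .
\end{equation}

Apply $V_k(\cdot\,;U)$ to \eqref{eq:full} in the variables $z_i$ with $i\ne j$, keeping $z_j=y$ fixed. By \eqref{eq:jump} and dominated convergence,
\begin{equation}\label{eq:key}
\int_Ud_{j,s}(y)\,\mu(ds)=-\lim_{k\to\infty}\int_I\Bigl[(W_k-W_k')(s,U)\,Z_{j,s}(y)+W_k'(s,U)\,d_{j,s}(y)\Bigr]\mu(ds).
\end{equation}
We use this only for $y\in U^+:=[\sup U,b]$. If $s>\sup U$, then $W_k(s,U)=W_k'(s,U)=0$, because the remainders vanish to the left of $s$. If $s\le\sup U$, then $H_s$ is constant on $U^+$, so
\[
\|Z_{j,s}\|_{j,U^+}=\|r_{j,s}\|_{j,U^+}\le C\delta^{\gamma_j}.
\]
Take the seminorm $\|\cdot\|_{j,U^+}$ in \eqref{eq:key} and sum over $U\in\D_l$. Lower semicontinuity, Minkowski's inequality, \eqref{eq:W} and \eqref{eq:WW} give
\begin{equation}\label{eq:sum}
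\sum_{U\in\D_l}\Bigl\|\int_Ud_{j,s}\,\mu(ds)\Bigr\|_{j,U^+}\le C^{n-1}\delta^{1+\gamma_j}\sum_{i=1}^nD_i .
\end{equation}

We now let $l\to\infty$. Let $U_l(s)$ be the cell of $\D_l$ containing $s$, and let $\bar d_{l,s}(y)$ be the $\mu$-average of $d_{j,\cdot}(y)$ over that cell. The left side of \eqref{eq:sum} equals
\[
\int_I\|\bar d_{l,s}\|_{j,U_l(s)^+}\,\mu(ds).
\]
By martingale convergence, for $\mu$-a.e.\ $s$ we have $\bar d_{l,s}(y)\to d_{j,s}(y)$ at all rational $y\in\bar I$. All these functions share a H\"older bound, so the convergence holds at every $y$. Also $\sup U_l(s)\to s$, and $d_{j,s}$ is continuous and vanishes up to $s$. It follows that
\[
\liminf_{l\to\infty}\|\bar d_{l,s}\|_{j,U_l(s)^+}\ge\|d_{j,s}\|_j .
\]
Fatou's lemma and \eqref{eq:sum} give $D_j\le C^{n-1}\delta\sum_iD_i$. Summing over $j$ and using \eqref{eq:small}, we find that every $D_j$ is zero. Hence $Z_{j,s}=Z_{j,s}'$ on $\bar I$, for all $j$ and $\mu$-a.e.\ $s\in I$.

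\medskip\noindent\emph{Step 4: the whole conditional laws.}
Fix $j$ and $B$, and define the bounded function
\[
\xi(s)=\frac{K_j(B\mid s)}{c_j(s)}-\frac{K_j'(B\mid s)}{c_j'(s)}.
\]
By Step 3, \eqref{eq:partial} reads $\int_I\xi(s)\prod_{i\ne j}Z_{i,s}'(z_i)\,\mu(ds)=0$. As in \eqref{eq:key}, it follows that
\[
\int_U\xi\,d\mu=-\lim_{k\to\infty}\int_IW_k'(s,U)\,\xi(s)\,\mu(ds).
\]
By \eqref{eq:W}, $\sum_{U\in\D_l}|\int_U\xi\,d\mu|\le C^{n-1}\delta\int_I|\xi|\,d\mu$. The left side tends to $\int_I|\xi|\,d\mu$ as $l\to\infty$, and $C^{n-1}\delta<1$. So $\xi=0$ $\mu$-almost everywhere on $I$.

Taking $B=[0,\infty]$ gives $c_j=c_j'$ almost everywhere, for each $j$. Therefore $F_t=\mu/c=\mu/c'=F_t'$ on $I$. Taking $B=[0,y]$ with $y$ rational then gives $K_j(\cdot\mid s)=K_j'(\cdot\mid s)$ for $F_t$-a.e.\ $s\in I$. The members agree on $[t,b]$, as required.
\end{proof}

\section{Imitating jumps by H\"older functions}\label{s:tensor}

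For $k\ge0$ let $J_k=(2^{-k-1},2^{-k}]$. Let $X_k$ be the space of smooth functions on $[0,2]$ that vanish on $[0,2^{-k}]$. Then $X_k\subseteq X_{k+1}$, and $\|v\|_\infty\le2[v]_\gamma$ for $v\in X_k$.

For nonempty $A\subseteq\{1,\dots,n\}$ and a function $R$ on $[0,2]^A$, define
\[
N_{A,k}(R)=\inf\Bigl\{\sum_\nu\prod_{i\in A}[v_{\nu,i}]_{\gamma_i}\ :\ R=\sum_\nu\bigotimes_{i\in A}v_{\nu,i},\ \ v_{\nu,i}\in X_k\Bigr\}.
\]
The sums are countable, and $\inf\varnothing=\infty$. A representation of finite cost converges absolutely and uniformly, so $N_{A,k}$ is countably subadditive. For $w\in L^\infty(J_k)$ put
\[
T_Aw(x)=\int_{J_k}w(s)\prod_{i\in A}H_s(x_i)\,ds .
\]
For $A=\varnothing$ this is the number $\int_{J_k}w$.

\begin{lemma}[Mixtures of jumps]\label{lem:tensor}
Let $A\ne\varnothing$ and $\sum_{i\in A}\gamma_i<1$. Then $N_{A,k+1}(T_Aw)<\infty$ for every $w\in L^\infty(J_k)$. If $(w_r)$ is bounded in $L^\infty(J_k)$ and tends to zero weak$^*$, then $N_{A,k+1}(T_Aw_r)\to0$.
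\end{lemma}

\begin{proof}
Constants $C$ in this proof depend only on $k$ and $n$.

\emph{Lipschitz factors are allowed.} Let $\gamma<1$, and let $v$ be Lipschitz on $[0,2]$ and zero on $[0,2^{-k-1}]$. Extend $v$ by zero to the left, and convolve it with a smooth probability density supported in $[0,\eps]$. The result lies in $X_{k+1}$. As $\eps\downarrow0$ it converges to $v$ uniformly, with bounded Lipschitz constant, and hence in $[\cdot]_\gamma$. By telescoping, $v=\sum_\nu v_\nu$ with $v_\nu\in X_{k+1}$ and $\sum_\nu[v_\nu]_\gamma\le2[v]_\gamma$. So Lipschitz functions $v_i$ vanishing on $[0,2^{-k-1}]$ satisfy
\begin{equation}\label{eq:lip}
N_{A,k+1}\Bigl(\bigotimes_{i\in A}v_i\Bigr)\le2^{|A|}\prod_{i\in A}[v_i]_{\gamma_i}.
\end{equation}

\emph{Haar expansion.} Let $\mathcal H_0=\{J_k\}$ and $h_{0,J_k}=\one_{J_k}$. For $l\ge1$, let $\mathcal H_l$ be the partition of $J_k$ into $2^{l-1}$ equal intervals. For $P\in\mathcal H_l$, let $h_{l,P}$ be $1$ on the left half of $P$, $-1$ on its right half, and $0$ elsewhere. Put
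\[
\Lambda_{l,P}(x)=|P|^{-1}\int_0^xh_{l,P}(s)\,ds .
\]
These functions vanish on $[0,2^{-k-1}]$. At level $0$ we get a ramp, and at each later level we get tents over disjoint intervals. If $|b_P|\le1$, then $\sum_Pb_P\Lambda_{l,P}$ is bounded by $1$ and has Lipschitz constant at most $C2^l$. By interpolation and homogeneity,
\begin{equation}\label{eq:tent}
\Bigl[\sum_{P\in\mathcal H_l}b_P\Lambda_{l,P}\Bigr]_\gamma\le C\,2^{\gamma l}\max_P|b_P| .
\end{equation}

For fixed $x$, the Haar series of $s\mapsto H_s(x)$ on $J_k$ is $\sum_l\sum_P\Lambda_{l,P}(x)h_{l,P}(s)$. Its partial sums over levels are local averages, so they lie in $[0,1]$ and converge almost everywhere. By dominated convergence, $T_Aw$ is the pointwise limit, as $N\to\infty$, of the sum over $\mathbf l=(l_i)_{i\in A}\in\{0,\dots,N\}^A$ of the blocks
\[
B_{\mathbf l}=\sum_{(P_i)\in\prod_i\mathcal H_{l_i}}\Bigl(\int w\prod_{i\in A}h_{l_i,P_i}\Bigr)\bigotimes_{i\in A}\Lambda_{l_i,P_i}.
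\]

\emph{One block.} Choose $j\in A$ with $l_j$ largest. For $P\in\mathcal H_{l_j}$, let $P^i$ be the interval of $\mathcal H_{l_i}$ containing $P$. Only the tuples $(P^i)_{i\in A}$ contribute to the block, so
\[
B_{\mathbf l}=\sum_{P\in\mathcal H_{l_j}}b_P\bigotimes_{i\in A}\Lambda_{l_i,P^i},\qquad
b_P=\int w\prod_{i\in A}h_{l_i,P^i},\qquad|b_P|\le2^{-l_j}\|w\|_\infty .
\]
Take independent symmetric signs $\eps_{i,R}$, for $i\in A\setminus\{j\}$ and $R\in\mathcal H_{l_i}$. With each factor in its own coordinate,
\[
B_{\mathbf l}=\E\Bigl[\bigotimes_{i\ne j}\Bigl(\sum_R\eps_{i,R}\Lambda_{l_i,R}\Bigr)\otimes\sum_Pb_P\Bigl(\prod_{i\ne j}\eps_{i,P^i}\Bigr)\Lambda_{l_j,P}\Bigr].
\]
This is a finite convex combination of products. By \eqref{eq:lip} and \eqref{eq:tent},
\[
N_{A,k+1}(B_{\mathbf l})\le C\,2^{\sum_i\gamma_il_i}\max_P|b_P|\le C\,\|w\|_\infty\,2^{-(1-\sum_i\gamma_i)\max_il_i},
\]
where the sums run over $A$.

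The last bound is summable over $\mathbf l$, which proves the first claim. If $w_r\to0$ weak$^*$, the finitely many coefficients of each block tend to zero. The second claim follows by dominated convergence for the sum over $\mathbf l$.
\end{proof}

\section{Proof of Proposition~\ref{prop:cancel}}\label{s:cancel}

We treat two cases together. In the \emph{general case} the $u_i$ may differ. In the \emph{replicate case} all $\gamma_i$ equal some $\gamma$ with $(n-1)\gamma<1$, and we require $u_1=\dots=u_n$ and $u_1'=\dots=u_n'$.

For an interval $J\subseteq(0,1]$ put
\[
\omega(J)=\int_Js^\alpha\,ds,\qquad
\Psi(J)=\int_Js^\alpha\Bigl[\bigotimes_i(H_s+u_{i,s})-\bigotimes_i(H_s+u_{i,s}')\Bigr]ds .
\]
Our goal is $\Psi((0,1])=0$.

\medskip\noindent\emph{Step 1: atoms.}
Fix a nonzero, nonnegative $v_*\in X_0$ with $[v_*]_{\gamma_n}\le1$. A \emph{$k$-atom} is a product $v_1\otimes\dots\otimes v_n$ with $v_i\in X_k$ and $[v_i]_{\gamma_i}\le1$, subject to
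\[
v_n=v_*\quad\text{(general case)},\qquad v_1=\dots=v_n\quad\text{(replicate case)}.
\]
Let $\|R\|_{(k)}$ be the infimum of $\sum_\nu|\lambda_\nu|$ over countable representations $R=\sum_\nu\lambda_\nu e_\nu$ by $k$-atoms. It is subadditive, and
\[
\|R\|_{(k+1)}\le\|R\|_{(k)},\qquad\|R\|_\infty\le2^n\|R\|_{(k)}.
\]

Call $A$ \emph{allowed} if $A\subseteq\{1,\dots,n-1\}$ in the general case, or $A\subsetneq\{1,\dots,n\}$ in the replicate case. Lemma~\ref{lem:tensor} applies to every nonempty allowed set. This is the only place where the hypothesis on the exponents is used.

Let $v_1\otimes\dots\otimes v_n$ be a $k$-atom and let $w_A\in L^\infty(J_k)$. In the replicate case, suppose that $w_A$ depends only on $|A|$. Summing over nonempty allowed sets, and placing each factor in its own coordinates, we have
\begin{equation}\label{eq:atomic}
\Bigl\|\sum_AT_Aw_A\otimes\bigotimes_{i\notin A}v_i\Bigr\|_{(k+1)}\le\frac{n^n}{n!}\sum_AN_{A,k+1}(T_Aw_A).
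\end{equation}
In the general case this is immediate. In the replicate case the function on the left is symmetric, so any representation of it by products may be symmetrized. Then \eqref{eq:atomic} follows from the polarization identity
\[
\Sym(f_1\otimes\dots\otimes f_n)=\frac{n^n}{n!}\,\E\Bigl[\eps_1\cdots\eps_n\Bigl(\frac1n\sum_i\eps_if_i\Bigr)^{\otimes n}\Bigr],
\]
with independent symmetric signs $\eps_i$, applied to factors normalized by $[f_i]_\gamma=1$.

\medskip\noindent\emph{Step 2: producing one atom.}
Set $\kappa=1$ in the general case and $\kappa=2\,n!/n^n$ in the replicate case. Fix a $k$-atom $e=v_1\otimes\dots\otimes v_n$, an interval $J\subseteq J_k$, an amplitude $\rho>0$ and a sign $\varsigma$. We construct $u,u'$ on $J$ such that
\begin{equation}\label{eq:block}
\bigl\|\Psi(J)-\varsigma\kappa\rho^n\omega(J)\,e\bigr\|_{(k+1)}\quad\text{is as small as we please}.
\end{equation}

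Let $\xi$ be uniform on the $2^{n-1}$ vectors of $\{-1,1\}^n$ whose coordinates have product $\varsigma$. Any $n-1$ of its coordinates are independent symmetric signs. There are smooth maps $\theta^{(r)}:J\to[-1,1]^n$, vanishing near the ends of $J$, such that for every polynomial $P$,
\begin{equation}\label{eq:osc}
P(\theta^{(r)})\longrightarrow\E P(\xi)\qquad\text{weak$^*$ in }L^\infty(J).
\end{equation}
To obtain them, cut $J$ into $r$ equal pieces. On each piece let a step function take the $2^{n-1}$ values of $\xi$ for equal lengths. Then multiply by a smooth $[0,1]$-valued cutoff that vanishes near all division points and equals $1$ outside a set of measure at most $1/r$.

Write $\theta=\theta^{(r)}$ and $\theta_\pm=(\theta_1+\dots+\theta_{n-1}\pm\theta_n)/n$. For $s\in J$ define
\[
\begin{aligned}
&\text{general case:}&&u_{i,s}=\rho\,\theta_i(s)\,v_i,\qquad u_{i,s}'=u_{i,s}\ \ (i<n),\qquad u_{n,s}'=0;\\
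&\text{replicate case:}&&u_{i,s}=\rho\,\theta_+(s)\,v_1,\qquad u_{i,s}'=\rho\,\theta_-(s)\,v_1 .
\end{aligned}
\]
These functions are smooth in $(s,x)$, and their $\gamma_i$-seminorms are at most $\rho$. They vanish for $x\le s$, since $s\le2^{-k}$.

Expand the products in $\Psi(J)$, and let $A$ be the set of coordinates in which $H_s$ is chosen. The terms with $A$ not allowed cancel, leaving
\[
\Psi(J)=\sum_{A\text{ allowed}}\rho^{\,n-|A|}\;T_A\bigl[\one_J\,s^\alpha P_A(\theta)\bigr]\otimes\bigotimes_{i\notin A}v_i .
\]
Here $P_A(\theta)=\prod_{i\notin A}\theta_i$ in the general case, and $P_A(\theta)=\theta_+^{\,n-|A|}-\theta_-^{\,n-|A|}$ in the replicate case.

In both cases $P_A$ is homogeneous of degree $n-|A|$ and odd in $\theta_n$. A monomial that is odd in $\xi_n$ and involves at most $n-1$ coordinates has mean zero. The only monomial of degree at most $n$ that involves all coordinates is $\xi_1\cdots\xi_n=\varsigma$. Hence
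\[
\E P_A(\xi)=0\quad(A\ne\varnothing),\qquad\E P_\varnothing(\xi)=\varsigma\kappa .
\]
Let $r\to\infty$. By \eqref{eq:osc}, the term with $A=\varnothing$ tends to $\varsigma\kappa\rho^n\omega(J)e$. The sum of the other terms tends to zero in $\|\cdot\|_{(k+1)}$, by \eqref{eq:osc}, Lemma~\ref{lem:tensor} and \eqref{eq:atomic}. This proves \eqref{eq:block}.

\medskip\noindent\emph{Step 3: the iteration.}
For $k\ge1$ put $\rho_k=2^{-k-2}$ and $\eta_k=\kappa\rho_k^n\,\omega(J_k)$. We define $u,u'$ successively on $J_0,J_1,\dots$, so that $R_k=\Psi(J_0\cup\dots\cup J_k)$ satisfies
\begin{equation}\label{eq:induct}
\|R_k\|_{(k+1)}<\eta_{k+1}.
\end{equation}

On $J_0$, set $u'=0$. Take a nonzero smooth $\chi:J_0\to[0,1]$ that vanishes near the ends of $J_0$, and a number $\rho_0\in(0,\tfrac14]$. Set $u_{n,s}=\rho_0\chi(s)v_*$. For $i<n$, set $u_i=0$ in the general case and $u_i=u_n$ in the replicate case. This gives property (ii). The function $R_0$ is a polynomial in $\rho_0$ without constant term. Its coefficients have finite $\|\cdot\|_{(1)}$, by Lemma~\ref{lem:tensor} and \eqref{eq:atomic}. So \eqref{eq:induct} holds for $k=0$ once $\rho_0$ is small.

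Suppose that \eqref{eq:induct} holds for $k-1$. Write $R_{k-1}=\sum_\nu\lambda_\nu e_\nu$, with $k$-atoms $e_\nu$, nonzero $\lambda_\nu$, and $\sum_\nu|\lambda_\nu|<\eta_k$. Choose $N$ with $\sum_{\nu>N}|\lambda_\nu|<\eta_{k+1}/2$. By the definition of $\eta_k$, there are disjoint intervals $J^\nu\subseteq J_k$, for $\nu\le N$, such that
\[
\kappa\rho_k^n\,\omega(J^\nu)=|\lambda_\nu| .
\]
On $J^\nu$, apply Step 2 to the atom $e_\nu$, with amplitude $\rho_k$ and sign $-\operatorname{sgn}\lambda_\nu$. Make the errors in \eqref{eq:block} sum to less than $\eta_{k+1}/2$. On the rest of $J_k$, set $u=u'=0$. Then $\Psi(J_k)$ cancels the first $N$ terms of $R_{k-1}$ up to these errors, and \eqref{eq:induct} holds for $k$.

Finally, set $u_{i,0}=u_{i,0}'=0$. The resulting functions are smooth for $s>0$, because each $J_k$ carries finitely many pieces and each piece vanishes near the ends of its interval. They are continuous at $s=0$, because $\rho_k\to0$. So $u$ and $u'$ are perturbations.

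By dominated convergence, $R_k\to\Phi(u)-\Phi(u')$ pointwise. On the other hand, $\|R_k\|_\infty\le2^n\eta_{k+1}\to0$. Hence $\Phi(u)=\Phi(u')$.\qed

\end{document}
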